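# The Sharp Speed Limit for Underdamped Systems with Momentum Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little an inertial Brownian particle can dissipate when a position-dependent potential steers it between two distributions in a time $T$. We consider Langevin–Kramers dynamics with momentum coupling $g>0$, started at equilibrium, in any dimension. The end densities are continuous and positive, with finite entropy and second moment. The potential may be arbitrarily fine and steep, and the target has to be approached in Wasserstein distance and in entropy.

When the final position distribution is prescribed, we find the infimum of the entropy production and that of the dissipated work exactly. Each is the squared Wasserstein distance divided by an elementary function of $g$ and $T$. The infimum is approached by thin walls carried along the optimal transport rays, and it can be attained only for translations.

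When the final momenta must also be Maxwellian, we obtain explicit lower bounds. If the transport map does not contract too strongly, we also obtain an upper bound, and the bounds meet in the overdamped limit. As a consequence, quadratic potentials are not optimal for expansions between wide one-dimensional Gaussian equilibria.

## 1 Introduction

For an overdamped particle, the finite-time form of the second law is known exactly. In natural units, the least entropy produced in a time $T$ is $W^2/T$, where $W$ is the quadratic Wasserstein distance between the end distributions [2]. With inertia this expression remains a lower bound [3, 4, 5]. Sharpness is then a harder question, because a function of position alone has to control a density on phase space.

Sanders, Baldovin and Muratore-Ginanneschi [1] study this control problem for a bath that also couples to the momentum, with strength $g$. For their model, the best general result we know of is

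$$\mathcal E\ \ge\ \frac{W^2}{(1+g)T},\tag{1}$$

where $\mathcal E$ is the mean entropy production. It was proved by Muratore-Ginanneschi and Peliti [6], following an argument of Gawędzki. The analysis in [1] reduces the stationarity equations to a Lyapunov system for Gaussian end states, and expands them around the overdamped limit in general. Later work treats non-harmonic traps [7] and a penalized Kullback–Leibler cost [8] by numerical and perturbative methods.

These methods look for regular extremals. The cost is convex in the force at fixed density, but the density depends on the force, so an extremal need not be a minimizer. This suggests a question. *Can a potential with fine spatial structure exploit the coupling $g$ to do better, and what is the best constant in (1)?*

Under the assumptions of Section 2, we prove the following for every $g>0$.

**I.** For a prescribed final position distribution, the infimum of the entropy production is $W^2/\Theta_0$, where
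$$\Theta_0=(1+g)T-\frac1{1+\omega\coth\omega T},\qquad \omega=\sqrt{\frac{1+g}{g}}.$$
A similar formula holds for the dissipated work. No parameter needs to be small.

**II.** No admissible protocol attains these infima unless the end distributions are translates of each other.

**III.** If the final state must be a Maxwell–Boltzmann equilibrium, the infimum lies between two explicit multiples of $W^2$. The upper bound requires a lower bound on the derivative of the transport map, and it is exact in the overdamped limit at fixed $T$.

**IV.** For expansions between wide one-dimensional Gaussian equilibria, quadratic potentials miss the infimum by a fixed factor.

We use the decomposition of the entropy production from [6], together with the conditional entropy of the momenta, a quantity also used in hypocoercivity estimates [10]. The optimal time profile is that of a dragged trap, a problem going back in the inertial case to [9]. For equilibrium end states this profile already appears in [1]. What is new is that the cost of dragging bounds the cost of every transport, and that walls achieve it for every transport.

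Section 2 describes the model and Section 3 states the results. Sections 4 and 5 prove the lower bound and its sharpness. Section 6 treats equilibrium final states. Two auxiliary arguments are given in the appendices.

## 2 Control model

We set the mass, the Stokes time and the inverse temperature to one. The dynamics of [1] on $\mathbb R^{2d}$ is

$$
\begin{aligned}
dq_t&=\big(p_t-g\nabla U_t(q_t)\big)dt+\sqrt{2g}\,dw^1_t,\\
dp_t&=-\big(p_t+\nabla U_t(q_t)\big)dt+\sqrt2\,dw^2_t ,
\end{aligned}\tag{2}
$$

with independent Wiener processes $w^1,w^2$. Throughout, $g>0$ and $T>0$. We write $f_t$ for the density of $(q_t,p_t)$, $\rho_t$ for its position marginal, $M$ for the standard Gaussian density, and $S(\rho)=-\int\rho\ln\rho$.

The end densities $\rho_\iota,\rho_{\mathfrak f}$ are continuous and strictly positive, with finite entropy and second moment. The initial state is $f_0=\rho_\iota\otimes M$. Put $W=W_2(\rho_\iota,\rho_{\mathfrak f})$. The optimal map from $\rho_\iota$ to $\rho_{\mathfrak f}$ is the gradient of a convex function $\varphi$, and it is injective outside a null set [13].

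A potential is *admissible* if $\nabla U$ is Borel and locally bounded on $[0,T]\times\mathbb R^d$, and (2) has a solution with $\mathrm E\int_0^T|\nabla U_t(q_t)|^2dt<\infty$. Second moments then stay bounded.

We say that a sequence of densities *approaches* a target if it converges in $W_2$ and its entropies converge to that of the target. We impose terminal conditions in this sense, so we make no claim of exact controllability.

### 2.1 Thermodynamic cost functionals

Define
$$a=p+\nabla_p\ln f_t,\qquad b=\nabla U_t+\nabla_q\ln f_t .$$
The mean entropy production is [1, Appendices B and C]
$$\mathcal E=\int_0^T\mathrm E\big(|a|^2+g|b|^2\big)\,dt .$$
The departure of the momenta from equilibrium is measured by the relative entropy
$$H_t=\mathrm K(f_t\,\|\,\rho_t\otimes M)=\tfrac12\mathrm E|p_t|^2+\tfrac d2\ln2\pi-S(f_t)+S(\rho_t).\tag{3}$$
We study the costs
$$\mathcal C_\lambda=\mathcal E+\lambda H_T,\qquad 0\le\lambda\le1 .$$
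Thus $\mathcal C_0$ is the entropy production. If $\rho_T=\rho_{\mathfrak f}$, then $\mathcal C_1$ is the dissipated work: the mean work, including the switches from and to the equilibrium potentials, minus the equilibrium free energy difference.

For the boundary conditions of [1], let $\mathcal E_*$ be the infimum of $\liminf_n\mathcal E[U^n]$ over admissible sequences whose final densities approach $f_{\mathfrak f}=\rho_{\mathfrak f}\otimes M$.

### 2.2 Standard facts

**(F1)** Consider a diffusion with a constant nondegenerate noise matrix and a locally bounded drift that is square integrable against $f_t\,dt$. If $f_0$ has finite entropy and second moment, then $f_t$ is continuous and positive for $t>0$, and $\int_0^T\mathrm E|\nabla\ln f_t|^2dt<\infty$ [11, Chapters 6–8].

**(F2)** Let probability densities $m_t$ with finite second moments solve a continuity equation with velocity $u\in L^2(m_t\,dt)$. Then
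$$W_2(m_0,m_T)\le\int_0^T\|u_t\|_{L^2(m_t)}\,dt,$$
and the $m_t$ are the marginals of a random absolutely continuous integral curve of $u$ [12, Theorems 8.2.1 and 8.3.1].

**(F3)** If, in addition, $S(m_0)$ is finite and the Fisher information is integrable in time, then $S(m_t)$ is absolutely continuous with derivative $-\int u_t\cdot\nabla m_t$ [12, Chapter 10].

We also use that relative entropy is jointly lower semicontinuous under weak convergence. In particular, $S$ is upper semicontinuous under $W_2$ convergence.

## 3 Results

Define the effective times
$$\Theta_\lambda=(1+g)T-\frac{\sinh\omega T+\lambda\omega(\cosh\omega T-1)}{\omega\cosh\omega T+\big(1+\frac{\lambda}{2g}\big)\sinh\omega T},\qquad
\Theta_\infty=(1+g)T-2g\omega\tanh\frac{\omega T}2 .\tag{4}$$
They are positive and smaller than $(1+g)T$.

**Theorem 1.** *Let $0\le\lambda\le1$.*

*(a) Every admissible potential satisfies $\mathcal C_\lambda\ge W_2(\rho_\iota,\rho_T)^2/\Theta_\lambda$.*

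*(b) Equality implies that $\rho_T$ is a translate of $\rho_\iota$.*

*(c) For every $\rho_{\mathfrak f}$ there is a sequence of smooth potentials, each equal to $|q|^2/2$ outside a compact set, along which $\rho_T$ approaches $\rho_{\mathfrak f}$ and $\mathcal C_\lambda\to W^2/\Theta_\lambda$.*

For equilibrium final states, the paths we use overshoot their endpoints. The following condition keeps them from crossing:
$$\varphi(x)-\tfrac\kappa2|x|^2\ \text{ is convex for some }\ \kappa>\frac{g}{g+\Theta_\infty}.\tag{C}$$
It holds whenever $\nabla^2\varphi\ge I$. For any uniformly convex $\varphi$, it holds when $g$ is small or $T$ is large.

**Theorem 2.** *For all end densities,*
$$\mathcal E_*\ \ge\ \max\Big\{\frac{W^2}{\Theta_1},\ \frac{\big(W-11\sqrt{dg(1+g)}\big)_+^2}{\Theta_\infty}\Big\}.$$
*If (C) holds, then $\mathcal E_*\le W^2/\Theta_\infty$.*

Dilating both end densities by a factor $\ell$ preserves (C) and multiplies $W$ by $\ell$. Here $1/\ell$ is the overdamped parameter $\varepsilon$ of [1]. Under (C), therefore, $\mathcal E_*\sim W^2/\Theta_\infty$ as $\ell\to\infty$ with $T$ fixed.

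In terms of the constants $A,B$ of [1], one has $\Theta_\infty=(A-B)T$. The multiscale cost found there for end states with equal means is instead $W^2/(AT)$. That expansion is derived for $\varepsilon^2T=O(1)$, where the difference is within its stated remainder. At fixed $T$, the difference is of leading order.

For example, take $g=0.1$ and $T=5$, values used in [1]. If $\nabla^2\varphi\ge0.021\,I$ and $W>0$, Theorem 2 gives
$$4.83\le W^2/\mathcal E_*\le5.04 .$$
The bound (1) gives only $W^2/\mathcal E_*\le5.5$, while $AT\approx3.74$.

**Theorem 3.** *Let $d=1$ and fix $g$, $T$ and $\kappa>1$. Take $\rho_\iota=N(0,\ell^2)$ and $\rho_{\mathfrak f}=N(0,\kappa^2\ell^2)$. There is $\eta>0$ such that, for all large $\ell$, the infimum defining $\mathcal E_*$, restricted to quadratic potentials, is at least $(1+\eta)\,\mathcal E_*$.*

For these end states, the Gaussian extremals of [1] therefore do not realize $\mathcal E_*$.

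## 4 Lower bound on the cost

### 4.1 Balance equations

The field $(\nabla_pf,-\nabla_qf)$ has zero divergence. Adding it to the probability current turns the Fokker–Planck equation into
$$\partial_tf+\nabla_q\cdot\big(f(a-gb)\big)-\nabla_p\cdot\big(f(a+b)\big)=0 .\tag{5}$$
As in [6], introduce the conditional means
$$k=\mathrm E[a\,|\,q]=\mathrm E[p\,|\,q],\qquad h=\mathrm E[b\,|\,q]=\nabla U+\nabla\ln\rho ,$$
and the remainder
$$D=\mathrm E|a-k|^2+g\,\mathrm E|b-h|^2 .$$
The marginal $\rho_t$ moves with velocity $v=k-gh$. In this section, norms and scalar products are those of $L^2(\rho_t)$.

By (F1), we may apply (F3) to both $f_t$ and $\rho_t$ in (3). Since $\nabla_q\ln f-\nabla\ln\rho=b-h$, this gives
$$\dot H=-\mathrm E[a\cdot(a+b)]+\mathrm E[(b-h)\cdot(a-gb)].$$
Writing $\dot{\mathcal E}$ for the entropy production rate, we obtain
$$\dot{\mathcal E}=\|k\|^2+g\|h\|^2+D,\qquad \dot H=-\|k\|^2-\langle k,h\rangle-D .\tag{6}$$

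The relative entropy of a law with respect to $M$ is at least half its squared mean. Hence
$$H\ge\tfrac12\|k\|^2 .\tag{7}$$
It follows that $\dot H\le\sqrt{2H}\,\|h\|$. Since $H_0=0$,
$$2H_t\le\Big(\int_0^t\|h\|\,ds\Big)^2\le t\int_0^t\|h\|^2ds=o(t)\qquad(t\downarrow0).\tag{8}$$

### 4.2 The dragging profile

Let $P$ solve
$$g\ddot P=(1+g)(P-1),\qquad P_0=0,\qquad 2g\,(1-P_T-\dot P_T)=\lambda P_T .\tag{9}$$
For $\lambda=\infty$, the last condition is $P_T=0$. Up to a constant factor, $P$ is the mean momentum in an optimal rigid translation. Set
$$r=1-P-\dot P,\qquad \mu=(1+g)P+g\dot P,\qquad \gamma=\frac{2g\,r}{P}.$$

**Lemma 4.** *For $\lambda\in[0,1]\cup\{\infty\}$, we have $0<P<1$ on $(0,T)$ and*
$$\int_0^T\mu\,dt=\Theta_\lambda,\qquad \int_0^T\big(P^2+g(P+\dot P)^2\big)dt=\Theta_\lambda-gP_Tr_T .\tag{10}$$
*For $\lambda\le1$, we also have $P_T>0$, $\gamma_T=\lambda$, $\dot\gamma>0$ on $(0,T]$, and $\gamma_t=O(1/t)$ as $t\downarrow0$.*

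The proof is in Appendix A.

### 4.3 Dual expression of the cost

Let $\lambda\le1$. We use $\gamma$ as a multiplier for $H$. By (6),
$$\dot{\mathcal E}+\frac{d}{dt}(\gamma H)=(1-\gamma)D+\dot\gamma\big(H-\tfrac12\|k\|^2\big)+\mathrm E\,\mathsf Q(k,h),$$
where $\mathsf Q$ is the quadratic form with matrix
$$\mathsf Q=\begin{pmatrix}1-\gamma+\dot\gamma/2&-\gamma/2\\-\gamma/2&g\end{pmatrix}.$$

Let $z=(P,-P-\dot P)^\top$. Using $\gamma P=2gr$ and (9), we find
$$(\mathsf Qz)_1=P+g(\dot r-r)=1,\qquad(\mathsf Qz)_2=-gr-g(1-r)=-g .$$
Cramer's rule gives $P\det\mathsf Q=g(1-\gamma/2)>0$. Thus $\mathsf Q$ is positive definite on $(0,T]$, and $\mu=z^\top\mathsf Qz>0$. Lagrange's identity for a binary quadratic form gives
$$\mu\,\mathsf Q(k,h)=|k-gh|^2+\det\mathsf Q\;|(P+\dot P)k+Ph|^2 .$$

Integrate from $t_0$ to $T$ and let $t_0\downarrow0$. The boundary term $\gamma_{t_0}H_{t_0}$ tends to zero by (8). We arrive at the identity
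$$\mathcal C_\lambda=\int_0^T\Big[\frac{\|v\|^2}{\mu}+(1-\gamma)D+\dot\gamma\big(H-\tfrac12\|k\|^2\big)+\frac{\det\mathsf Q}{\mu}\,\|(P+\dot P)k+Ph\|^2\Big]dt .\tag{11}$$
All four terms are nonnegative, by Lemma 4 and (7).

**Proof of Theorem 1(a).** By (F2), the Cauchy–Schwarz inequality and (11),
$$W_2(\rho_\iota,\rho_T)^2\le\Big(\int_0^T\|v\|\,dt\Big)^2\le\int_0^T\mu\,dt\int_0^T\frac{\|v\|^2}\mu\, dt\le\Theta_\lambda\,\mathcal C_\lambda .\qquad\square$$

**Proof of Theorem 1(b).** Since $\gamma<1$ on $(0,T)$, equality forces $D=0$ for almost every $t$. Then $\nabla_p\ln f=k(q)-p$ and $\nabla_q\ln f=\nabla\ln\rho(q)$. By (F1), $\ln f_t$ is locally in $H^1$, and its mixed distributional derivatives commute. Hence $\nabla k=0$. The last term of (11) also vanishes, so $h$ is independent of $q$ too. The velocity $v$ is therefore uniform in space, and $\rho_T$ is a translate of $\rho_\iota$. $\square$

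## 5 Protocols approaching the bound

A transport that is not rigid needs a mean momentum that varies in space, and such variation contributes to $D$. We avoid this cost by dividing the particles among small moving cells. The mean momentum then varies across the walls, where there is almost no mass.

The construction rests on a consequence of (2) that does not involve the potential:
$$g\,dp_t+(1+g)p_t\,dt=dq_t-\sqrt{2g(1+g)}\,dw_t ,$$
where $w$ is a standard Wiener process formed from $w^1,w^2$. Solving for $p$ gives
$$p_t=\Pi_t[q]+\pi_t,\qquad \Pi_t[q]=\frac1g\Big(q_t-e^{-\omega^2t}q_0-\omega^2\!\int_0^te^{-\omega^2(t-s)}q_s\,ds\Big).\tag{12}$$
Here $\pi$ is a stationary Ornstein–Uhlenbeck process with marginal $M$. It is independent of $q_0$ and is the same for all protocols. The operator $\Pi$ is bounded in the supremum norm, so confining the position path also determines the momentum.

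Write $\Theta=\Theta_\lambda$ and $\xi=\nabla\varphi(q_0)-q_0$. Set $J=\int_0^T\mu\,(P+\dot P)\,dt$. By (10),
$$J=\Theta+\tfrac{1-\lambda}2P_T^2\quad(\lambda\le1),\qquad J=\Theta\quad(\lambda=\infty).\tag{13}$$

**Proposition 5.** *Let $\lambda\in[0,1]$, or let $\lambda=\infty$ and assume (C). There is a sequence of smooth potentials, each equal to $|q|^2/2$ outside a compact set, along which*
$$(q_T,p_T)\to\big(\nabla\varphi(q_0),\ \pi_T+P_T\,\xi/\Theta\big)\quad\text{in }L^2,\tag{14}$$
$$\limsup\big(\mathcal E+H_T-S(\rho_T)\big)\le\frac{J\,\mathrm E|\xi|^2}{\Theta^2}-S(\rho_\iota)-\mathrm E\ln\det\nabla^2\varphi(q_0).\tag{15}$$

The Hessian is understood almost everywhere. The equation $\rho_\iota=\rho_{\mathfrak f}(\nabla\varphi)\det\nabla^2\varphi$ holds almost everywhere [14, Theorem 4.4]. The right side of (15) therefore equals $JW^2/\Theta^2-S(\rho_{\mathfrak f})$.

We prove (14) and (15) for any smooth $\varphi$ whose derivatives of order at least two are bounded and which satisfies $\nabla^2\varphi\ge\kappa I$. We require $\kappa>0$ if $\lambda\le1$, and $\kappa$ as in (C) if $\lambda=\infty$. Appendix B deduces the general case.

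### 5.1 Construction of the potential

Define
$$s_t=\frac1\Theta\int_0^t\mu,\qquad X_t(x)=(1-s_t)\,x+s_t\nabla\varphi(x).$$
For $\lambda\le1$ we have $0\le s\le1$, because $\mu>0$. For $\lambda=\infty$, the formula $\Theta s_t=(1+g)\int_0^tP+gP_t$ gives $0\le s\le1+g/\Theta$. In both cases $\nabla X_t$ is bounded above and below by positive multiples of $I$. Hence $X_t$ is a bi-Lipschitz diffeomorphism, uniformly in $t$.

The velocity $u_t=\dot X_t\circ X_t^{-1}$ has the bounded symmetric derivative $\dot s\,(\nabla^2\varphi-I)(\nabla X_t)^{-1}$, evaluated at $X_t^{-1}(q)$. Thus $u_t=\nabla\psi_t$, with $\psi_t(0)=0$. Both $\psi$ and $\partial_t\psi$ grow at most quadratically.

Fix $R\ge1$ and $\delta\in(0,1)$. By Vitali's covering theorem, there are finitely many disjoint closed balls in $\{|x|<R\}$ that cover this set up to $\rho_\iota$-mass $\delta$. We can take their radii $\varrho_i$ to be at most $\delta$, and we denote their centres by $x_i$.

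Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi(y)=\frac14+y$ on $[0,\frac12]$. Set
$$V(x)=N\sum_i\chi\big(N^2(|x-x_i|-\varrho_i)\big),\qquad V_t=V\circ X_t^{-1},\qquad U_t(q)=\tfrac12|q|^2+V_t(q).$$
The walls have height of order $N$ and thickness of order $N^{-2}$. They are disjoint for large $N$. The drift in (2) is globally Lipschitz, so $U$ is admissible.

We take the limits $N\to\infty$, $\delta\to0$ and $R\to\infty$ in this order, and then choose a diagonal sequence. Since $\rho_\iota$ is locally bounded, at fixed $R,\delta$ we have
$$\mathrm E\,V(q_0)=O(1/N).\tag{16}$$

### 5.2 The particle follows its cell

Let
$$Z=|q_0|+|p_0|+\sup_t|w^1_t|+\sup_t|w^2_t|,$$
which is square integrable. The walls remain in a ball of radius $CR$. Whenever $q_t$ is outside this ball, integrate the first equation of (2) from its last visit to the ball, or from time zero if there was none. The wall force does not enter this integral. Equation (12) and Gronwall's lemma give
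$$\sup_t\big(|q_t|+|p_t|\big)\le C(R+Z),\tag{17}$$
with $C$ independent of $R,\delta,N$.

Now suppose that $q_0$ lies in ball $i$, and put
$$\zeta(t,q)=N^3\big(|X_t^{-1}(q)-x_i|-\varrho_i\big).$$
Where $0\le\zeta\le N/2$, we have $V_t=N/4+\zeta$ and
$$cN^3\le|\nabla\zeta|\le C'N^3,\qquad|\Delta\zeta|\le C'N^3.$$
The constants $c,C'$ may depend on $R$ and on the balls, but not on $N$.

Take a smooth $\Gamma\ge0$ that vanishes on $(-\infty,0]$ and equals $e^{\zeta/2}$ for $\zeta\ge1$. Stop the process when $\zeta\ge N/2$ or $|p|\ge N$. Before that time, the Itô drift of $\Gamma(\zeta)$ is
$$\Gamma'\big[(p-u-gq)\cdot\nabla\zeta-g|\nabla\zeta|^2+g\Delta\zeta\big]+g\,\Gamma''|\nabla\zeta|^2 .$$
For $\zeta\ge1$, it equals $\frac12e^{\zeta/2}\big[O(N^4)-\frac g2|\nabla\zeta|^2\big]$, which is negative for large $N$. For $\zeta\le1$, it is $O(N^6)$.

Initially $\Gamma(\zeta)=0$. By optional stopping, the probability of starting in some ball and reaching its level $\zeta=N/2$ by time $T$ is at most
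$$O(N^6e^{-N/4})+\Pr\big(\sup\nolimits_t|p_t|\ge N\big).$$
This tends to zero by (17).

Consequently $\sup_t|q_t-X_t(q_0)|\le C\delta$, except on $\{|q_0|\ge R\}$ and on an event of probability at most $\delta+o(1)$. On the exceptional set we use (17). Since
$$\mathrm E\big[(R+Z)^2;\,|q_0|\ge R\big]\le4\,\mathrm E\big[Z^2;\,|q_0|\ge R\big]\to0\qquad(R\to\infty),$$
the ordered limits give
$$\sup_t|q_t-X_t(q_0)|\to0,\qquad \sup_t|p_t-\pi_t-P_t\,\xi/\Theta|\to0\qquad\text{in }L^2 .\tag{18}$$
The second limit follows from (12). Indeed, $\Pi[X(q_0)]$ solves $g\dot\Pi+(1+g)\Pi=\mu\xi/\Theta$ with $\Pi_0=0$, so it equals $P\xi/\Theta$. This proves (14).

### 5.3 Evaluation of the cost

Adding the two equations in (6) gives $\dot{\mathcal E}+\dot H=-\langle v,h\rangle$. By (F3) and the continuity equation for $\rho_t$,
$$\mathcal E+H_T=S(\rho_T)-S(\rho_\iota)-\big[\mathrm EU_t(q_t)\big]_0^T+\mathrm E\int_0^T\partial_tU_t\,dt .\tag{19}$$
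The last integrand is $-u\cdot\nabla V_t$, which is large on the walls. Itô's formula for $\psi_t(q_t)$ expresses its integral through quantities in which $V$ does not appear:
$$\mathrm E\!\int_0^T\!\partial_tU_t\,dt=\frac1g\Big(\big[\mathrm E\psi_t(q_t)\big]_0^T-\mathrm E\!\int_0^T\!(\partial_t\psi+u\cdot p)\,dt\Big)+\mathrm E\!\int_0^T\!(u\cdot q-\nabla\!\cdot u)\,dt .$$
All functions on the right are continuous and grow at most quadratically, so (18) lets us pass to the limit.

Along $X_t(q_0)$ we have $\frac d{dt}\psi-\partial_t\psi=|\dot X|^2$. Also, $\pi$ is centred and independent of $q_0$. The first term therefore tends to
$$\frac{\mathrm E|\xi|^2}{g\,\Theta^2}\int_0^T\mu(\mu-P)\,dt=\frac{J\,\mathrm E|\xi|^2}{\Theta^2}.$$
By Liouville's formula, the second tends to
$$\tfrac12\big[\mathrm E|X_t(q_0)|^2\big]_0^T-\mathrm E\ln\det\nabla^2\varphi(q_0).$$
Finally, $V\ge0$ and (16) give $-[\mathrm EU_t]_0^T\le-\frac12[\mathrm E|X_t(q_0)|^2]_0^T+o(1)$. Inserting these three estimates into (19) proves (15). $\square$

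**Proof of Theorem 1(c).** Use the sequence from Proposition 5. Since $\nabla\varphi$ is injective outside a null set, $\xi$ is a function of the limiting final position. By (14) and lower semicontinuity,
$$\liminf H_T\ge\frac{P_T^2W^2}{2\Theta^2}.$$
Subtract $(1-\lambda)H_T$ in (15) and use (13). This yields
$$\limsup\big(\mathcal C_\lambda+S(\rho_{\mathfrak f})-S(\rho_T)\big)\le W^2/\Theta_\lambda .$$
By (14), $\rho_T\to\rho_{\mathfrak f}$ in $W_2$. Part (a) then gives $\liminf\mathcal C_\lambda\ge W^2/\Theta_\lambda$, and upper semicontinuity gives $\liminf\big(S(\rho_{\mathfrak f})-S(\rho_T)\big)\ge0$. Hence $\mathcal C_\lambda\to W^2/\Theta_\lambda$ and $S(\rho_T)\to S(\rho_{\mathfrak f})$. $\square$

## 6 Transitions between equilibria

We now prove Theorems 2 and 3. In this section, $P$ is the profile for $\lambda=\infty$:
$$P_t=1-\frac{\cosh\omega(t-T/2)}{\cosh(\omega T/2)}.$$

### 6.1 Bounds at all length scales

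If $f_T$ approaches $f_{\mathfrak f}$, then (3) and upper semicontinuity of $S(\rho_T)$ give $H_T\to0$. Theorem 1(a) with $\lambda=1$ then yields $\mathcal E_*\ge W^2/\Theta_1$.

For the upper bound, take $T'<T$ so close to $T$ that (C) holds for the horizon $T'$. Use Proposition 5 on $[0,T']$, and hold $U=|q|^2/2$ on $(T',T]$. Write
$$F(f)=\tfrac12\int(|q|^2+|p|^2)f-S(f).$$
Since $f_{T'}\to f_{\mathfrak f}$ in $W_2$, equations (3) and (15) give
$$\mathcal E_{[0,T']}+F(f_{T'})-F(f_{\mathfrak f})\le W^2/\Theta_\infty(T')+o(1).$$
The last stage produces entropy $F(f_{T'})-F(f_T)$. Hence
$$\mathcal E\le W^2/\Theta_\infty(T')+F(f_{\mathfrak f})-F(f_T)+o(1).$$

The density $f_T$ is a linear image of $f_{T'}$ convolved with a fixed nondegenerate Gaussian. Along our sequence, these densities are uniformly bounded, converge pointwise, and have convergent second moments. They therefore approach the evolution of $f_{\mathfrak f}$ over the time $T-T'$.

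By (F1)–(F3), that evolution approaches $f_{\mathfrak f}$ as $T'\uparrow T$. A diagonal sequence gives $\mathcal E_*\le W^2/\Theta_\infty$.

### 6.2 Overdamped limit

Take any admissible protocol, and let $\tilde f_t$ be the convolution of $f_t$ with $M$ in the momentum variable. Define $\tilde a,\tilde b$ by $\tilde f\tilde a=(fa)*M$ and $\tilde f\tilde b=(fb)*M$. Then $(\tilde f,\tilde a,\tilde b)$ solves (5). By Jensen's inequality, $\int\!\!\int\tilde f(|\tilde a|^2+g|\tilde b|^2)\le\mathcal E$.

Since $(pf)*M=p\tilde f+\nabla_p\tilde f$, we have
$$e:=\tilde a-p=2\nabla_p\ln\tilde f,\qquad\int\tilde f_t\,|e|^2\le4d .$$
The inequality holds because convolution with $M$ leaves a Fisher information of at most $d$.

By (F2), there is a random path $(Q_t,Y_t)$ with marginals $\tilde f_t$ such that
$$\dot Q=\tilde a-g\tilde b,\qquad\dot Y=-\tilde a-\tilde b .$$
Along this path, define
$$\mathcal I=\int_0^T\big(P\tilde a-g(P+\dot P)\tilde b\big)dt .$$
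By (10), orthogonal projection onto the profile $(P,-P-\dot P)$ gives
$$\mathcal E\ge\frac{\mathrm E|\mathcal I|^2}{\Theta_\infty}+\mathrm E\int_0^T\Big(\Big|\tilde a-\frac{P\,\mathcal I}{\Theta_\infty}\Big|^2+g\Big|\tilde b+\frac{(P+\dot P)\,\mathcal I}{\Theta_\infty}\Big|^2\Big)dt .\tag{20}$$

Substitute $-\tilde b=\tilde a+\dot Y$ in $\mathcal I$ and integrate by parts. Using $Y=\tilde a-e$, equation (9) and $(1+g)\tilde a=\dot Q-g\dot Y$, we obtain
$$\mathcal I=Q_T-Q_0+g\big[(\dot P-1)Y\big]_0^T+g\int_0^T(\dot P+\ddot P)\,e\,dt .$$
The profile satisfies
$$|\dot P_0-1|+|\dot P_T-1|\le2\omega,\qquad\int_0^T|\dot P+\ddot P|\,dt\le2+2\omega\le4\omega.$$
Moreover, $\mathrm E|Y_0|^2=2d$, and $\mathrm E|Y_T|^2\to2d$ as $f_T$ approaches $f_{\mathfrak f}$. Since $2\sqrt2+8<11$, eventually
$$\big\|\mathcal I-(Q_T-Q_0)\big\|_{L^2}\le11\,g\omega\sqrt d=11\sqrt{dg(1+g)} .\tag{21}$$
Finally, $\|Q_T-Q_0\|_{L^2}\ge W_2(\rho_\iota,\rho_T)\to W$. Together with (20) and (21), this completes the proof of Theorem 2. $\square$

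### 6.3 Gaussian case

In the setting of Theorem 3, $W=(\kappa-1)\ell$ and (C) holds. Suppose that the theorem fails. By Theorem 2, there are then quadratic protocols along a sequence $\ell\to\infty$ with
$$\mathcal E\le W^2/\Theta_\infty+o(\ell^2).$$
We can choose them so that their final first and second moments differ from those of the target by $o(1)$.

By (20) and (21), the last term of (20) is $o(\ell^2)$, and $\mathrm E(Q_T-Q_0)^2=W^2+o(\ell^2)$. Expanding the square gives $\mathrm E(Q_T-\kappa Q_0)^2=o(\ell^2)$. It follows that
$$Q_t=\big(1+(\kappa-1)s_t\big)Q_0+o(\ell),\qquad Y_t=(\kappa-1)P_tQ_0/\Theta_\infty+o(\ell).$$
The first estimate holds in mean square, uniformly in $t$. The second holds in mean square integrated over time.

The regression coefficient $c_t=\mathrm{Cov}(q_t,p_t)/\mathrm{Var}\,q_t$ is unchanged by the convolution. It therefore converges in $L^2(0,T)$ to
$$c^*_t=\frac{(\kappa-1)P_t}{\Theta_\infty+(\kappa-1)\big(gP_t+(1+g)\int_0^tP\big)} .$$
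In particular, $0<gc^*<1$ on $(0,T)$.

Let $\sigma_{qq},\sigma_{qp},\sigma_{pp}$ be the covariances, and let $K_t$ be the stiffness of the potential. From (2),
$$
\begin{aligned}
\dot\sigma_{qq}&=2\sigma_{qp}-2gK\sigma_{qq}+2g,\\
\dot\sigma_{qp}&=\sigma_{pp}-(1+gK)\sigma_{qp}-K\sigma_{qq},\\
\dot\sigma_{pp}&=2-2\sigma_{pp}-2K\sigma_{qp}.
\end{aligned}
$$
The stiffness cancels from the equation for the conditional variance $\theta=\sigma_{pp}-c\,\sigma_{qp}$:
$$\dot\theta=-2(1+c)(\theta-1)-2c(1-gc),\qquad\theta_0=1 .$$
Hence
$$\theta_T-1\ \longrightarrow\ -2\int_0^Te^{-2\int_t^T(1+c^*)}\,c^*_t(1-gc^*_t)\,dt<0 .$$
The terminal condition requires $\theta_T\to1$. This contradiction proves Theorem 3. $\square$

In physical terms, a harmonic trap that expands along the cheapest profile leaves the momenta too cold. By (18), the walls avoid this cooling.

## 7 Conclusions and outlook

For $g>0$ and a prescribed final position distribution, inertia changes the least dissipation only through the replacement of $T$ by $\Theta_\lambda$ in the overdamped formula. Overdamped finite-time Landauer bounds that rest on $W^2/T$ thus carry over to this model, with $\Theta_1$ in place of $T$ for the work.

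The results also bear on the use of $g$ as a regularization. For uniformly convex $\varphi$, Theorem 2 gives
$$\mathcal E_*=\frac{W^2}{T-2\sqrt g+O(g)}\qquad(g\downarrow0).$$
At $g=0$, however, regular potentials obey $\frac d{dt}S(f_t)=\mathrm E|\nabla_p\ln f_t|^2-d\ge-d$. An equilibrium-to-equilibrium compression that multiplies the width of a Gaussian by a factor below $e^{-T}$ is then impossible. Its regularized cost nevertheless tends to the finite value $W^2/T$.

We have not determined $\mathcal E_*$ exactly between the bounds of Theorem 2, nor the cost of limiting the height and spacing of the walls. The Kullback–Leibler cost of [1] penalizes steep forces directly, and our construction does not apply to it.

## Appendix A. Properties of the dragging profile

We prove Lemma 4. For $\lambda\le1$, write
$$\mathrm{sh}=\sinh\omega T,\qquad\mathrm{ch}=\cosh\omega T,\qquad\nu=\frac\lambda{2g},\qquad\Lambda=\omega\,\mathrm{ch}+(1+\nu)\,\mathrm{sh}.$$
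The solution of (9) is
$$P_t=1-\cosh\omega t+\alpha\sinh\omega t,\qquad\alpha=\frac{1+\omega\,\mathrm{sh}+(1+\nu)(\mathrm{ch}-1)}\Lambda .$$
Direct calculation, using $\omega^2-1=1/g>\nu$, gives
$$
\begin{aligned}
\Lambda(1-\alpha)&=(\omega-1)e^{-\omega T}+\nu(1-e^{-\omega T})>0,\\
\Lambda(\omega\alpha-1)&=(g^{-1}-\nu)\,\mathrm{sh}+\omega\nu(\mathrm{ch}-1)>0,\\
\Lambda P_T&=\mathrm{sh}+\omega(\mathrm{ch}-1)>0 .
\end{aligned}
$$
Thus $1-P=\frac{1+\alpha}2e^{-\omega t}+\frac{1-\alpha}2e^{\omega t}>0$. By (9), $P$ is concave, and so it is positive on $(0,T]$. For $\lambda=\infty$, the bounds on $P$ follow from the explicit formula in Section 6.

In both cases, (9) gives
$$\int_0^T\mu\,dt=(1+g)T+g(\dot P_T+P_T-\dot P_0).$$
For $\lambda\le1$, the right side is $(1+g)T-g(\omega\alpha-1+\nu P_T)=\Theta_\lambda$. For $\lambda=\infty$, it is $\Theta_\infty$. An integration by parts gives
$$\int_0^T\big(P^2+g(P+\dot P)^2\big)dt=(1+g)\int_0^TP\,dt+gP_T(P_T+\dot P_T),$$
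which is the second identity in (10).

It remains to treat $\gamma$ for $\lambda\le1$. The terminal condition gives $\gamma_T=\lambda$, and $\dot P_0>0$ gives $\gamma_t=O(1/t)$. Next,
$$r=-\tfrac{(1+\alpha)(\omega-1)}2e^{-\omega t}+\tfrac{(1-\alpha)(\omega+1)}2e^{\omega t}$$
has positive derivative. Since $r_0=1-\omega\alpha<0\le\nu P_T=r_T$, it has a unique zero $t_*\in(0,T]$.

Write $\dot\gamma=2gG/P^2$, with $G=\dot rP-r\dot P$. From $\ddot r=\omega^2r$ and (9), we get $\dot G=\omega^2r$. Hence $G$ is smallest at $t_*$, where it equals $\dot r_{t_*}P_{t_*}>0$. This proves $\dot\gamma>0$. $\square$

## Appendix B. Regularization of the transport map

Take $\kappa=0$ if $\lambda\le1$, and $\kappa$ as in (C) if $\lambda=\infty$. The function $\varphi^0=\varphi-\frac\kappa2|x|^2$ is convex, and it is finite everywhere because $\rho_\iota>0$. For large $L$, define
$$\varphi^L(x)=\inf_y\{\varphi^0(y)+L|x-y|\}.$$
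This function is convex and $L$-Lipschitz, and $|\nabla\varphi^L|\le|\nabla\varphi^0|$ almost everywhere. On any fixed ball it agrees with $\varphi^0$ once $L$ is large.

Let $\hat\varphi$ be the mollification of $\varphi^L$ at scale $\epsilon$, plus $\frac{\kappa+\eta}2|x|^2$ with $\eta>0$. Then $\hat\varphi$ satisfies the assumptions used in Sections 5.1–5.3.

Let $\epsilon\to0$, then $L\to\infty$, then $\eta\to0$. Dominated convergence gives $\nabla\hat\varphi\to\nabla\varphi$ in $L^2(\rho_\iota)$. In the first two limits, the Hessians converge almost everywhere to $\nabla^2\varphi+\eta I$ and stay bounded below by $\eta I$. Fatou's lemma therefore gives
$$\liminf\mathrm E\ln\det\nabla^2\hat\varphi(q_0)\ge\mathrm E\ln\det\nabla^2\varphi(q_0).$$
A diagonal sequence of the protocols built for $\hat\varphi$ satisfies (14) and (15) for $\varphi$. This completes the proof of Proposition 5. $\square$

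## References

1. J. Sanders, M. Baldovin, P. Muratore-Ginanneschi, *Optimal control of underdamped systems: an analytic approach*, arXiv:2403.00679.
2. E. Aurell, K. Gawędzki, C. Mejía-Monasterio, R. Mohayaee, P. Muratore-Ginanneschi, *Refined second law of thermodynamics for fast random processes*, J. Stat. Phys. 147, 487 (2012).
3. P. Muratore-Ginanneschi, K. Schwieger, *How nanomechanical systems can minimize dissipation*, arXiv:1408.5298.
4. A. Dechant, Y. Sakurai, *Thermodynamic interpretation of Wasserstein distance*, arXiv:1912.08405.
5. R. Sabbagh, O. Movilla Miangolarra, T. T. Georgiou, *Wasserstein speed limits for Langevin systems*, Phys. Rev. Research 6, 033308 (2024).
6. P. Muratore-Ginanneschi, L. Peliti, *Classical uncertainty relations and entropy production in non-equilibrium statistical mechanics*, arXiv:2302.08290.
7. J. Sanders, M. Baldovin, P. Muratore-Ginanneschi, *Minimal work protocols for inertial particles in non-harmonic traps*, arXiv:2407.15678.
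8. J. Sanders, D. Lucente, M. Baldovin, P. Muratore-Ginanneschi, *Underdamped stochastic optimal transport with Landauer boundary conditions: machine learning and analytical solution*, arXiv:2610.41599.
9. A. Gomez-Marin, T. Schmiedl, U. Seifert, *Optimal protocols for minimal work processes in underdamped stochastic thermodynamics*, J. Chem. Phys. 129, 024114 (2008).
10. J. Lu, *A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics*, arXiv:2605.01933.
11. V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*, American Mathematical Society (2015).
12. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser (2008).
13. Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. 44, 375 (1991).
14. R. J. McCann, *A convexity principle for interacting gases*, Adv. Math. 128, 153 (1997).
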